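# Can Empirical Welfare Maximization Be Beaten? Admissibility and Universal Minimax Bounds under a Known Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitagawa and Tetenov (2018) showed that *Empirical Welfare Maximization (EWM)* attains the minimax rate of regret, and asked whether it is Bayes, admissible, or asymptotically minimax. We answer these questions in their model, in which the propensity score is known and outcomes may take any value in a bounded interval. With two treatments, EWM is the Bayes rule under one proper prior for all sample sizes and policy classes. With any finite number of treatments, every EWM rule is admissible, however it breaks ties. With two treatments, its maximum regret is at most 16 times the minimax regret at every sample size, for any policy class and any propensity score strictly between zero and one. With $K$ treatments and fractional assignments allowed, the best such factor is of order $K$. For a fixed VC-type class under strict overlap, the limiting ratio is at most $\varphi^{5/2}\approx3.33$, where $\varphi$ is the golden ratio. This constant is sharp when policies may be fractional. For non-randomized policies the best constant lies between $2.34$ and $\varphi^{5/2}$, so EWM is not asymptotically minimax in general.

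## 1 Introduction

A policy maker who has run an experiment must turn its results into a rule saying who receives which treatment. Kitagawa and Tetenov (2018, hereafter KT) recommend choosing the feasible policy with the highest estimated welfare. They prove that the worst-case regret of this choice has the best possible order in the sample size and the VC-dimension. An optimal rate still leaves room for a large loss, because a factor of ten in regret is worth a factor of one hundred in data. KT therefore close by asking whether EWM is Bayes, whether it is admissible, and whether another rule could have a lower asymptotic maximum regret. This paper answers the three questions and bounds how much any other rule can gain.

The data are $n$ independent observations $(Y_i,D_i,X_i)$. Here $X_i\in\mathcal X$ is a vector of covariates, $D_i\in\{0,\dots,K-1\}$ is a treatment drawn with known probability $e(d|X_i)$, and $Y_i=Y_i(D_i)$ is the realized potential outcome. A *population* $P$ is a joint distribution of the covariates and potential outcomes.

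A *policy* $a$ gives treatment $d$ to a fraction $a(d|x)$ of the individuals with covariates $x$. The feasible policies form a class $\mathcal A$. Welfare and empirical welfare are

$$W(a)=E_P\Big[\sum_d a(d|X)Y(d)\Big],\qquad W_n(a)=\frac1n\sum_{i=1}^n\frac{Y_i\,a(D_i|X_i)}{e(D_i|X_i)}. \tag{1.1}$$

A *rule* $\delta$ maps samples to policies in $\mathcal A$, possibly at random. An *EWM rule* $\hat a$ is any rule that always selects a maximizer of $W_n$ over $\mathcal A$. The regret of a rule is

$$r_n(\delta,P)=\sup_{a\in\mathcal A}W(a)-E_{P^n}[W(\delta)].$$

We compare the maximum regret of an EWM rule with the minimax regret:

$$R_n^{EWM}=\sup_P r_n(\hat a,P),\qquad R_n^*=\inf_\delta\sup_P r_n(\delta,P). \tag{1.2}$$

Our first results say that EWM cannot be improved everywhere. With two treatments it is a proper Bayes rule. With any $K$, a rule that does strictly better than an EWM rule at one population does strictly worse at another. This holds at every sample size, however many subgroups the policies distinguish.

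Our main results say that EWM cannot be improved by much in the worst case. With two treatments,

$$R_n^{EWM}\le 16\,R_n^* \tag{1.3}$$

for every class, every positive propensity score and every $n$. Neither finite VC-dimension nor strict overlap is needed. When the class is of VC type and strict overlap holds,

$$\limsup_{n\to\infty}\frac{R_n^{EWM}}{R_n^*}\le\varphi^{5/2}=3.330\ldots,\qquad \varphi=\frac{1+\sqrt5}{2}, \tag{1.4}$$

for every $K$. Inequality (1.4) survives if the competing rule knows the covariate distribution. For a balanced two-arm trial, it also survives if the competitor may replace the trial by any adaptive treatment assignment.

The constant in (1.4) cannot be lowered: we construct classes of fractional policies whose ratios approach it. We also give simple classes of non-randomized policies whose ratios exceed $2.34$. We do not determine the best constant for non-randomized policies.

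### 1.1 Related Literature

Manski (2004) proposed evaluating treatment rules by their maximum regret. Exact minimax rules are known when the problem separates into binary choices. See Stoye (2009) for finite samples, and Hirano and Porter (2009) and Tetenov (2012) for the Gaussian limit. Kontorovich and Pinelis (2019) obtain the corresponding exact lower bound in classification.

For constrained classes, the usual approach bounds both quantities in (1.2) through the VC-dimension. The two bounds in KT differ by a factor of about $34C_1/\kappa$, where $C_1$ is a chaining constant and $\kappa$ is the overlap bound. Athey and Wager (2021) obtain the right dependence on the variance and allow unknown propensity scores, but a large numerical gap remains. Jin et al. (2022) relax overlap through pessimism, for classes of finite Natarajan dimension. Wang et al. (2017) study minimax optimality of inverse propensity weighting for evaluating one policy. We compare the two quantities in (1.2) directly, class by class. Inequality (1.4) is analogous to the universal bound on the inefficiency of linear estimators in Donoho et al. (1990).

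Empirical criteria have long been viewed as limits of Dirichlet posteriors (Ferguson (1973), Rubin (1981)). Chamberlain (2011) and Ye (2026) apply Dirichlet priors to treatment choice, and Ye recovers EWM when the prior has zero mass. We use a proper Dirichlet prior and arrange the potential outcomes so that it respects the known propensity score.

Earlier admissibility results cover the Horvitz–Thompson estimator among unbiased estimators (Godambe and Joshi (1965)) and the empirical distribution function (Cohen and Kuo (1985)). Bhaskara et al. (2026) study admissibility when selecting the largest of several means from one observation each.

Several ideas in our proofs have precedents. The first step of the admissibility proof follows the logic of locally most powerful tests (SenGupta and Vermeire (1986)). Lower bounds built from randomly signed samples are familiar in supervised learning (e.g., Sridharan (2012)). Priors under which adaptive assignment is useless appear in Adusumilli (2022). The rules that beat EWM in our examples use a holdout sample, as in Mbakop and Tabord-Meehan (2021).

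## 2 Decision-Theoretic Properties of EWM

### 2.1 Setup and Assumptions

The following conditions are in force throughout.

**Assumption 2.1.**

*(UCF) Unconfoundedness:* $D$ is independent of the potential outcomes given $X$.

*(BO) Bounded Outcomes:* The model consists of all populations with potential outcomes in $[-1,1]$.

*(KP) Known Propensity Score:* $e(d|x)$ is known and positive for all $d$ and $x$.

*(MS) Measurability:* $\mathcal X$ is a Borel subset of a Euclidean space. Every policy in $\mathcal A$ is the pointwise limit of a sequence from a fixed countable subclass. Rules are jointly measurable, and an EWM rule exists.

The interval $[-1,1]$ is a rescaling of the interval $[-M/2,M/2]$ in KT. Only the asymptotic results use the next assumption. Write $\|a\|_Q^2=\int\sum_d a(d|x)^2\,dQ(x)$.

**Assumption 2.2.**

*(SO) Strict Overlap:* $e(d|x)\ge\kappa>0$ for all $d$ and $x$.

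*(VC) VC-type Class:* There are constants $A$ and $v$ such that, for every distribution $Q$ and $0<\eta<1$, at most $(A/\eta)^v$ balls of $\|\cdot\|_Q$-radius $\eta$ cover $\mathcal A$.

**Example 2.1.** *(Decision Sets)* KT take $K=2$ and $a(1|x)=1\{x\in G\}$, with $G$ in a class $\mathcal G$. Condition (VC) holds if $\mathcal G$ has finite VC-dimension (van der Vaart and Wellner (1996, Theorem 2.6.4)). Rules based on linear eligibility scores are a leading case.

**Example 2.2.** *(Fractional Policies)* A scarce treatment may be rationed by a lottery among those eligible, or assigned with a probability that depends on a score. Then $a(1|x)$ takes values between zero and one. Any class of policies on a finite covariate space satisfies (VC).

### 2.2 Bayes Optimality and Admissibility

Let $K=2$. Fix $\alpha>0$ and a distribution $F_0$ of $(X,\xi)\in\mathcal X\times[-1,1]$ with $E[\xi|X]=0$. Draw $F$ from the Dirichlet process with parameter $\alpha F_0$, and define a population by

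$$(X,\xi)\sim F,\qquad Y(1)=e(1|X)\,\xi,\qquad Y(0)=-e(0|X)\,\xi. \tag{2.1}$$

This is a proper prior, and it depends on neither $n$ nor $\mathcal A$.

**Theorem 2.1.** *Suppose Assumption 2.1 holds and $K=2$. A rule is Bayes under the prior (2.1) if and only if it maximizes $W_n$ over $\mathcal A$ almost surely.*

The prior is concentrated on a small part of the model, so Theorem 2.1 does not imply admissibility. That requires a separate argument.

**Theorem 2.2.** *Under Assumption 2.1, every EWM rule $\hat a$ is admissible. That is, if $r_n(\delta,P)\le r_n(\hat a,P)$ for all $P$, then equality holds for all $P$.*

**Remark 2.1.** Regression adjustment can reduce regret substantially at some populations. Theorem 2.2 says that it must then increase regret at others, although possibly by much less. Like the lower bounds in KT, the proof uses populations with discrete covariates.

**Remark 2.2.** The claim about ties needs a rich set of outcome values. Suppose outcomes are restricted to $\pm1$, there are no covariates, $K=2$, $e=1/2$ and $n=4$. Define

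$$g_1=(D_1+D_2-1)\,1\{Y_1=1,Y_2=-1\},\qquad g_2=-Y_3\,1\{D_3=1,D_4=0,Y_3=Y_4\}.$$

The two treatments tie whenever $g_1g_2\ne0$. With $p_d=P(Y(d)=1)$, we have $E[g_1g_2]=(p_1-p_0)(1-p_1-p_0)^2/16$. In this smaller model, treating with probability $(1+g_1g_2)/2$ after a tie therefore dominates tossing a fair coin.

### 2.3 A Finite-Sample Bound for Every Policy Class

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, and define

$$\rho_n=\sup_Q E\Big[\sup_{a\in\mathcal A}\frac1n\sum_{i=1}^n\varepsilon_i\frac{a(D_i|X_i)}{e(D_i|X_i)}\Big], \tag{2.2}$$

where $Q$ ranges over all covariate distributions. This quantity is at most $K$. It is standard that it controls the regret of EWM. The next theorem shows that it also bounds the maximum regret of every rule from below.

**Theorem 2.3.** *(i) Under Assumption 2.1, for every $n\ge1$,*

$$\frac{\rho_n}{4K}\le R_n^*\le R_n^{EWM}\le2\rho_n .$$

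*In particular, $R_n^{EWM}\le8K\,R_n^*$.*

*(ii) For each $K\ge2$ and $e\equiv1/K$, there is a class of fractional policies for which every sequence of EWM rules satisfies $\liminf_n R_n^{EWM}/R_n^*\ge K/10$.*

For fixed $K$, part (i) makes EWM minimax rate optimal along any sequence of classes and designs. The complexity of the class may be infinite, and overlap may deteriorate at any speed. The minimax regret need not vanish in such cases. If any rule is uniformly consistent, however, then so is EWM.

### 2.4 The Sharp Asymptotic Bound

Let $\mathcal Q$ be any nonempty family of covariate distributions. Write $R_n^{EWM}(\mathcal Q)$ and $R_n^*(\mathcal Q)$ for the quantities in (1.2) when the distribution of $X$ is restricted to $\mathcal Q$. A singleton represents a known covariate distribution.

Let $Z_Q$ be the centered Gaussian process on $\mathcal A$ with covariance

$$E[Z_Q(a)Z_Q(a')]=\int\sum_d\frac{a(d|x)a'(d|x)}{e(d|x)}\,dQ(x). \tag{2.3}$$

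Define $w(\mathcal Q)$ as the supremum of $E[\max_{a\in\mathcal A_0}Z_Q(a)]$ over $Q\in\mathcal Q$ and finite $\mathcal A_0\subset\mathcal A$.

A Gaussian calculation shows where the constant comes from. Suppose we observe $\theta+Z$, with $Z$ standard normal, and receive $\langle a,\theta\rangle$. The regret of EWM is at most $w=E[\max_a\langle a,Z\rangle]$. Under the prior $\theta\sim N(0,s^2I)$, the posterior mean is distributed as $s^2Z/\sqrt{1+s^2}$. The Bayes regret is therefore

$$\Big(s-\frac{s^2}{\sqrt{1+s^2}}\Big)w. \tag{2.4}$$

The factor is largest at $s^2=1/\varphi$, where it equals $\varphi^{-5/2}$.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, with $\mathcal A$ and $e$ fixed,*

$$\varphi^{-5/2}w(\mathcal Q)\le\liminf_{n\to\infty}\sqrt n\,R_n^*(\mathcal Q)\le\limsup_{n\to\infty}\sqrt n\,R_n^{EWM}(\mathcal Q)\le w(\mathcal Q)<\infty .$$

This gives (1.4) except when $w(\mathcal Q)=0$, in which case all policies are equivalent. In terms of data, let $\lambda>\varphi^5=11.09\ldots$. For large $n$, EWM with $\lceil\lambda n\rceil$ observations has a maximum regret no greater than that of any rule with $n$ observations.

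Both ends of Theorem 2.4 might appear crude. The next theorem shows that they can be nearly attained by the same class. Let $\Phi$ be the standard normal distribution function, and put $c_0=\max_{t\ge0}t\Phi(-t)=0.16997\ldots$.

**Theorem 2.5.** *Let $K=2$, let the propensity score be constant, and leave the covariate distribution unrestricted.*

*(i) For every $c<\varphi^{5/2}$ there is a class of fractional policies on a finite covariate space for which every sequence of EWM rules satisfies $\liminf_nR_n^{EWM}/R_n^*>c$.*

*(ii) For every $c<1/(c_0\sqrt{2\pi})=2.347\ldots$ the same holds for a finite class of decision sets.*

**Remark 2.3.** KT take the worst case also over all known propensity scores in $[\kappa,1-\kappa]$. Theorems 2.4 and 2.5 hold in that formulation too, with $w(\mathcal Q)$ maximized over $e$. The upper bounds in their proofs are uniform over such propensity scores, and the lower bounds need only one of them.

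### 2.5 Adaptive Experiments

A competitor might change the experiment as well as the analysis. Suppose it receives $n$ independent subjects from $P$ and sees all their covariates. It then assigns treatments sequentially, using all earlier outcomes. Let $R_n^{ad}$ be the minimax regret over all such designs and all rules, and define $R_n^{ad}(\mathcal Q)$ as before.

**Theorem 2.6.** *Suppose Assumption 2.1 holds, $K=2$, and EWM is applied to a trial with $e\equiv1/2$. Then $R_n^{EWM}\le8R_n^{ad}$ for every $n$. If (VC) also holds and $w(\mathcal Q)>0$, then*

$$\limsup_{n\to\infty}R_n^{EWM}(\mathcal Q)/R_n^{ad}(\mathcal Q)\le\varphi^{5/2}.$$

## 3 Illustration: Where EWM Loses

The class in Theorem 2.5 (ii) describes a priority constraint. There are $m$ ordinary groups and one priority group $x_0$. The policy maker may treat any collection of groups, provided that the priority group is treated whenever anyone is:

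$$\mathcal G=\{\emptyset\}\cup\{G:x_0\in G\}. \tag{3.1}$$

Suppose treatment has no effect in the ordinary groups and a small negative net effect in the priority group. It is then best to treat no one. EWM nevertheless finds positive estimates in about half of the ordinary groups. Their sum can outweigh the loss in the priority group, so EWM adopts the program. The resulting regret can be almost as large as that spurious sum.

A simple alternative selects ordinary groups with most of the sample and uses the remainder to decide whether to adopt the program. For large $m$ and $n$, its maximum regret is less than 43 percent of that of EWM.

The class in Theorem 2.5 (i) has the same outside option. It replaces the free choice of groups by a sum of Euclidean balls at many scales. Choosing a point in a ball has regret at most about $\varphi^{-5/2}$ times the size of the noise, provided the noise is spread over many coordinates. Using many scales prevents any single covariate distribution from defeating this requirement.

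## 4 Conclusion

With a known propensity score and outcomes ranging over a bounded interval, EWM is admissible. With two treatments, it is also Bayes and within a universal factor of minimax at every sample size. For a fixed VC-type class under strict overlap, no rule can reduce its asymptotic maximum regret by a factor larger than $\varphi^{5/2}$. That limit is sharp over classes of fractional policies.

Three questions remain. First, the best asymptotic constant for decision sets lies between $2.347\ldots$ and $3.330\ldots$, and we conjecture that it is the lower value. Second, our bounds do not identify the ratio for a particular class, such as linear eligibility scores. Third, we have not treated unknown propensity scores.

## A Lemmas and Proofs

### A.1 Notations and Basic Lemmas

A *cell* is a pair $c=(x,d)$, and we write $a(c)=a(d|x)$ and $e(c)=e(d|x)$. *Random signs* are independent and uniform on $\{-1,1\}$. The $j$-th coordinate vector is $\mathbf 1_j$, and $\|\cdot\|$ is the Euclidean norm.

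**Lemma A.1.** *Every EWM rule satisfies $r_n(\hat a,P)\le E[\sup_a(W_n(a)-W(a))]$.*

*Proof.* For fixed $a$, the inequality $W_n(a)\le W_n(\hat a)$ gives

$$W(a)-W(\hat a)\le[W(a)-W_n(a)]+[W_n(\hat a)-W(\hat a)].$$

The first bracket has mean zero. Take expectations and then the supremum over $a$. □

**Lemma A.2.** *Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$ be random signs, and fix indices $j_1,\dots,j_l$. Given $\varepsilon$, let $y_1,\dots,y_l\in\{-1,1\}$ be independent with means $\varepsilon_{j_i}/2$. Then, for every convex $H:\mathbb R^m\to\mathbb R$,*

$$E\big[H(E[\varepsilon|y_1,\dots,y_l])\big]\le E\Big[H\Big(\frac12\sum_{i=1}^l\zeta_i\mathbf 1_{j_i}\Big)\Big],$$

*where $\zeta_1,\dots,\zeta_l$ are random signs.*

*Proof.* Consider the martingale $u^i=E[\varepsilon|y_1,\dots,y_i]$. Each coordinate has the form $\tanh(S\operatorname{artanh}\frac12)$ for an integer $S$. It is therefore either zero or at least $1/2$ in absolute value.

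At step $i$ only coordinate $j_i$ moves. If its current value is $u$, Bayes' formula gives the increment $y_i(1-u^2)/(2+y_iu)$. Since $2u^2\ge|u|$, this increment lies in $[-1/2,1/2]$.

Define convex functions by $H_l=H$ and $H_{i-1}(u)=E[H_i(u+\zeta_i\mathbf 1_{j_i}/2)]$. A convex function on $[-1/2,1/2]$ lies below its chord, and the increment has conditional mean zero. Hence $E[H_i(u^i)]\le E[H_{i-1}(u^{i-1})]$. Iterating gives $E[H(u^l)]\le H_0(0)$. □

**Lemma A.3.** *Let $\theta\ne0$ and $z$ be Euclidean vectors, and let $\hat u$ maximize $\langle u,\theta+z\rangle$ over the unit ball. Then*

$$\|\theta\|-\langle\hat u,\theta\rangle\le\varphi^{-5/2}\|z\|+2|\langle z,\theta\rangle|/\|\theta\|.$$

*Proof.* The function $s-s^2/\sqrt{1+s^2}$ vanishes at zero and at infinity. Its derivative vanishes when $(1+s^2)^3=s^2(2+s^2)^2$, that is, when $s^4+s^2=1$. Its maximum over $s\ge0$ is thus $\varphi^{-1/2}-\varphi^{-3/2}=\varphi^{-5/2}$.

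Put $z_1=\langle z,\theta\rangle/\|\theta\|$ and $r=\|\theta\|+z_1$. Let $t\le\|z\|$ be the length of the component of $z$ orthogonal to $\theta$. If $r\le0$, the left side is at most $2\|\theta\|\le2|z_1|$. If $r>0$, it equals

$$(r-z_1)\Big(1-\frac r{\sqrt{r^2+t^2}}\Big)\le r-\frac{r^2}{\sqrt{r^2+t^2}}+|z_1|\le\varphi^{-5/2}t+|z_1|.\qquad\square$$

### A.2 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Under (2.1), $Y(1)-Y(0)=\xi$, and

$$\frac{Y_iD_i}{e(1|X_i)}-\frac{Y_i(1-D_i)}{e(0|X_i)}=\xi_i$$

whichever treatment is assigned. The data are therefore equivalent to $(X_i,\xi_i,D_i)_{i\le n}$. The conditional distribution of the $D_i$ does not depend on $F$.

By Ferguson (1973, Theorem 1), the posterior mean of $F$ is $(\alpha F_0+nF_n)/(\alpha+n)$, where $F_n$ is the empirical distribution of $(X_i,\xi_i)$. For any two policies,

$$W(a)-W(a')=\int\xi\,[a(1|x)-a'(1|x)]\,dF.$$

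This integral vanishes under $F_0$. Hence

$$E[W(a)-W(a')\mid\text{data}]=\frac n{\alpha+n}\,[W_n(a)-W_n(a')].$$

Posterior expected welfare and $W_n$ have the same maximizers. □

*Proof of Theorem 2.2.* Suppose that $\Delta(P)=r_n(\hat a,P)-r_n(\delta,P)$ is nonnegative for all $P$. For a sample $s$, let $g_s(c)$ be the mean of $a(c)$ under $\delta(s)$ minus its mean under $\hat a(s)$. If $P$ has finite support and $S$ denotes the random sample, then

$$\Delta(P)=\sum_c\theta_c(P)\,E_{P^n}[g_S(c)],\qquad\theta_{(x,d)}(P)=E_P[Y(d)1\{X=x\}]. \tag{A.1}$$

*Step 1: $\delta$ is an EWM rule.* Fix any sample $s_0$, and let $T$ be its set of covariate values. Let $\mathcal Y\subset[-1,1]$ be a finite symmetric set containing $1$ and the outcomes in $s_0$. Under $P_0$, let $X$ be uniform on $T$ and let the potential outcomes be independent and uniform on $\mathcal Y$. Denote their variance by $\nu>0$.

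Take random signs $\varepsilon_c$. For small $t$, obtain $P_{t,\varepsilon}$ by multiplying the conditional probability of $Y(d)=y$ given $X=x$ by $1+t\varepsilon_cy/\sqrt{e(c)}$, where $c=(x,d)$. Then

$$\theta_c(P_{t,\varepsilon})=\frac{t\nu\varepsilon_c}{|T|\sqrt{e(c)}}.$$

The likelihood ratio of the sample is $\prod_i\big(1+t\varepsilon_{c_i}Y_i/\sqrt{e(c_i)}\big)$, where $c_i=(X_i,D_i)$. Substituting into (A.1) and averaging over the signs gives

$$0\le E_\varepsilon[\Delta(P_{t,\varepsilon})]=\frac{t^2\nu}{|T|}E_{P_0^n}\Big[\sum_i\frac{Y_ig_S(c_i)}{e(c_i)}\Big]+O(|t|^3).$$

The expectation on the right equals $nE_{P_0^n}[W_n(\delta)-W_n(\hat a)]$, so this quantity is nonnegative. But $W_n(\delta)\le W_n(\hat a)$ always, and $s_0$ has positive probability under $P_0^n$. Thus $\delta(s_0)$ maximizes $W_n$ with probability one.

*Step 2: $\Delta(P)=0$ when $P$ has finite support.* Fix such a $P$, and consider the cells whose covariate value is in its support. Now let $\mathcal Y$ consist of zero and all its outcome values. To each cell $c$ attach two *marks* $y_c^+\in(0,1)$ and $y_c^-\in(-1,0)$. Consider the finitely many sample patterns in which every outcome is either an element of $\mathcal Y$ or a mark of its own cell.

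Suppose a pattern contains a given mark of $c$ exactly $k\ge1$ times. With the other marks fixed, $\sup_aW_n(a)$ is a convex function of this mark. Every maximizer $a$ supplies the subgradient $ka(c)/(ne(c))$. A convex function of one variable is differentiable outside a countable set, and at a point of differentiability all maximizers must agree on $a(c)$.

By Fubini's theorem, we can fix marks outside $\mathcal Y$ for which this agreement holds in every pattern. Together with Step 1, this gives

$$g_s(c)=0\quad\text{whenever such a sample }s\text{ contains a mark of }c. \tag{A.2}$$

For $c=(x,d)$, let $P_c^\pm$ be the point mass at $X=x$ and $Y(d)=y_c^\pm$, with all other potential outcomes zero. For nonnegative weights $t=(t_c^\pm)$, set

$$\mu_t=P+\sum_c(t_c^+P_c^++t_c^-P_c^-).$$

Expression (A.1) is a homogeneous polynomial of degree $n+1$ in the point masses. It therefore extends to $\mu_t$ and remains nonnegative:

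$$\Delta(\mu_t)=\sum_c\theta_c(t)G_c(t)\ge0,\qquad\theta_c(t)=\theta_c(P)+t_c^+y_c^++t_c^-y_c^-.$$

Here $G_c(t)$ is the sum of $g_s(c)$ over samples, each weighted by the product of the masses of its observations.

The mass of an unmarked observation depends on $t$ only through the totals $\tau_c=t_c^++t_c^-$. The mass of the observation marked $y_c^\pm$ is $t_c^\pm e(c)$. By (A.2), $G_c$ depends on the pair $(t_c^+,t_c^-)$ only through $\tau_c$.

Fix totals so large that each $\theta_c(t)$ is negative at $t_c^+=0$ and positive at $t_c^+=\tau_c$. Draw the $t_c^+$ independently, each with full support on $[0,\tau_c]$ and with its mean chosen so that $E[\theta_c(t)]=0$. Put $t_c^-=\tau_c-t_c^+$. Then $\theta_c(t)$ and $G_c(t)$ are independent, so $E[\Delta(\mu_t)]=0$.

Nonnegativity and continuity force $\Delta(\mu_t)=0$ for every division of these totals. This holds for all sufficiently large totals, so the polynomial vanishes on an open set and hence identically. Setting $t=0$ gives $\Delta(P)=0$.

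*Step 3: General $P$.* Using $n$ individuals for the sample and one more to evaluate welfare, we can write $\Delta(P)=\int h\,dP^{n+1}$ for a bounded symmetric measurable function $h$. The treatment assignments are averaged out inside $h$.

Place weights $t_0,\dots,t_n$ on any points $z_0,\dots,z_n$. By Step 2, the resulting polynomial is zero. Its coefficient on $t_0\cdots t_n$ is $(n+1)!\,h(z_0,\dots,z_n)$. Thus $h\equiv0$, and $\Delta(P)=0$ for every $P$. □

### A.3 Proof of Theorem 2.3

*Upper bound in (i).* Lemma A.1 and symmetrization give

$$r_n(\hat a,P)\le2E\Big[\sup_a\frac1n\sum_i\varepsilon_iY_i\frac{a(D_i|X_i)}{e(D_i|X_i)}\Big].$$

The expectation over the signs is convex and even in each $Y_i$. Replacing every $Y_i$ by $1$ can only increase it. This gives the bound $2\rho_n$.

*Lower bound in (i).* Fix a list of cells $c_j=(x_j,d_j)$, $j\le n$, allowing repetitions. Define

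$$\Omega=\sum_{j=1}^n\frac1{e(c_j)},\qquad H(u)=\sup_{a\in\mathcal A}\sum_{j=1}^nu_j\frac{a(c_j)}{e(c_j)}.$$

Draw random signs $\varepsilon_j$ and construct a population as follows. An individual has type $j$ with probability $1/(\Omega e(c_j))$. Type $j$ has covariates $x_j$ and a potential outcome $Y(d_j)\in\{-1,1\}$ with mean $\varepsilon_j/2$. Its other potential outcomes are zero. Then

$$W(a)=\frac1{2\Omega}\sum_j\varepsilon_j\frac{a(c_j)}{e(c_j)},$$

so the best attainable welfare has prior mean $E[H(\varepsilon)]/(2\Omega)$.

Reveal the types $J_i$ of the sampled individuals, which can only help the decision maker. The expected welfare of any rule is then at most $E[H(u)]/(2\Omega)$, where $u$ is the posterior mean of $\varepsilon$. Only observations in $I=\{i:D_i=d_{J_i}\}$ are informative.

The types and treatments are independent of $\varepsilon$. Conditioning on them and applying Lemma A.2 gives

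$$E[H(u)]\le\frac12E\Big[\sup_a\sum_{i\in I}\zeta_i\frac{a(D_i|X_i)}{e(D_i|X_i)}\Big]\le\frac{n\rho_n}2.$$

For the last inequality, add the mean-zero terms with $i\notin I$, use Jensen's inequality, and apply (2.2).

Since the minimax regret is at least the Bayes regret, every list satisfies

$$2\Omega R_n^*\ge E_\varepsilon[H(\varepsilon)]-n\rho_n/2. \tag{A.3}$$

Now draw the list itself as a sample, with $x_j\sim Q$ and $d_j\sim e(\cdot|x_j)$. Then $E[\Omega]=nK$ for every $Q$, and the supremum over $Q$ of $E[H(\varepsilon)]$ is $n\rho_n$. Averaging (A.3) gives $2KR_n^*\ge\rho_n/2$.

*Part (ii).* Let $\mathcal X=[0,1]\cup\{x_0\}$. One policy, $a^\circ$, assigns treatments uniformly on $[0,1]$ and gives treatment $0$ at $x_0$. The others give treatment $1$ at $x_0$, and on $[0,1]$ take the form

$$a_f(d|x)=\frac1K+\frac1K\Big(1\{d=f(x)\}-\frac1K\Big).$$

Here $f$ is any treatment-valued step function with rational breakpoints.

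Any two policies $a_f$ differ in welfare by at most $2/K$. Choosing empirically between $a^\circ$ and one fixed $a_f$ therefore shows that $\limsup_nR_n^*\le2/K$.

Consider the following population. With probability $1/2$, $X=x_0$, $Y(0)=0.4$, and the other outcomes are zero. Otherwise $X$ is uniform on $[0,1]$ and all outcomes are random signs. Every $a_f$ has regret $0.2$.

The sampled points in $[0,1]$ are almost surely distinct, so $f$ can match $D_i$ exactly when $Y_i=1$. Hence $\max_fW_n(a_f)-W_n(a^\circ)\to0.25-0.2>0$ in probability. The regret of any EWM rule converges to $0.2$, which proves the claim. □

### A.4 Proof of Theorem 2.4

*Upper bound.* We use the following consequence of Chernozhukov et al. (2014, Corollary 5.1). Let $\mathcal F$ be a countable, uniformly bounded class whose $L_2$ covering numbers are polynomially bounded, uniformly over probability measures. If every member has $L_2(P)$-norm at most $s\le1/2$, then

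$$\sqrt n\,E\Big[\sup_{f\in\mathcal F}|E_nf-E_Pf|\Big]\le C\Big(s\sqrt{\log(1/s)}+\frac{\log(1/s)}{\sqrt n}\Big). \tag{A.4}$$

Here $E_n$ is the sample average, and $C$ depends only on the uniform bound and the covering constants.

Put $f_a=Ya(D|X)/e(D|X)$. By (SO) and (VC), the differences $f_a-f_{a'}$ satisfy the boundedness and covering conditions. If $X\sim Q$, their $L_2(P)$-norms are at most $\|a-a'\|_Q/\sqrt\kappa$. By (MS), suprema may be taken over a countable subclass.

Take any sequence of populations $P_n$ with covariate distributions $Q_n\in\mathcal Q$. Fix a small $\eta>0$. Choose an $\eta$-net of $\mathcal A$ in $\|\cdot\|_{Q_n}$, with a number $N$ of elements that does not depend on $n$. By (A.4), restricting $\sqrt n\,E[\sup_a(W_n-W)(a)]$ to the net changes it in the limit by at most $C'\eta\sqrt{\log(1/\eta)}$.

Let $\Sigma_n$ be the covariance matrix of the $N$ functions $f_a$ in the net. Let $\bar\Sigma_n$ be the corresponding matrix (2.3). Because $Y^2\le1$, the matrix $\bar\Sigma_n-\Sigma_n$ is positive semidefinite.

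Any subsequence has a further subsequence along which both matrices converge. Along it, the central limit theorem for bounded triangular arrays and uniform integrability apply. The expected maximum over the net converges to that of a centered Gaussian vector with covariance $\lim\Sigma_n$.

Expected Gaussian maxima are continuous in the covariance. By Jensen's inequality, they are also increasing in the semidefinite order. The limit is therefore at most $w(\mathcal Q)$. Letting $\eta\to0$ and applying Lemma A.1 proves the upper bound. Finiteness of $w(\mathcal Q)$ follows from (SO), (VC) and Dudley's entropy bound (van der Vaart and Wellner (1996, Corollary 2.2.8)).

*Lower bound.* Fix $Q\in\mathcal Q$ and a finite partition of $\mathcal X$, discarding its $Q$-null sets. For each set $B$ of the partition and each treatment $d$, put

$$q_{Bd}=\int_Be(d|x)\,dQ,\qquad N_{Bd}=nq_{Bd}.$$

Let $X\sim Q$. On $B$, let $Y(d)\in\{-1,1\}$ have constant mean $m_{Bd}$. Give these means independent priors,

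$$(1+m_{Bd})/2\sim\operatorname{Beta}(\varphi N_{Bd}/2,\ \varphi N_{Bd}/2).$$

Suppose $k_{Bd}$ observations have $X_i\in B$ and $D_i=d$, and their outcomes sum to $S_{Bd}$. The posterior mean is

$$\hat m_{Bd}=\frac{S_{Bd}}{\varphi N_{Bd}+k_{Bd}}.$$

Suppress the subscripts. We have $\sqrt N\,m\Rightarrow N(0,\varphi^{-1})$ and $k/N\to1$ in probability. The conditional central limit theorem gives $(S-km)/\sqrt N\Rightarrow N(0,1)$, independently of the first limit. Therefore $\sqrt N\,\hat m$ is asymptotically centered normal, with variance

$$\frac{1+\varphi^{-1}}{(1+\varphi)^2}=\varphi^{-3}.$$

These limits hold jointly and are independent across $(B,d)$. Moreover, $E[N\hat m^2]\le E[Nm^2]\le1/\varphi$, which supplies uniform integrability.

Define the Lipschitz, positively homogeneous function

$$H(z)=\sup_{a\in\mathcal A}\sum_{B,d}\frac{z_{Bd}}{\sqrt{q_{Bd}}}\int_Ba(d|x)\,dQ.$$

The Bayes regret, multiplied by $\sqrt n$, equals $E[H(\sqrt N\,m)]-E[H(\sqrt N\,\hat m)]$. It converges to

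$$(\varphi^{-1/2}-\varphi^{-3/2})E[H(Z)]=\varphi^{-5/2}E[H(Z)], \tag{A.5}$$

where $Z$ is a standard normal vector.

Finally, fix a finite $\mathcal A_0\subset\mathcal A$. Choose partitions on whose sets the oscillations of $e$ and of the policies in $\mathcal A_0$ tend to zero. By (SO), the covariances

$$\sum_{B,d}q_{Bd}^{-1}\int_Ba(d|x)\,dQ\int_Ba'(d|x)\,dQ$$

converge to (2.3) for $a,a'\in\mathcal A_0$. Hence $\liminf E[H(Z)]\ge E[\max_{\mathcal A_0}Z_Q]$ along these partitions. Taking suprema over $\mathcal A_0$ and $Q$ completes the proof. □

### A.5 Proof of Theorem 2.5

Represent a policy by $b(x)=a(1|x)-a(0|x)\in[-1,1]$. Write $e$ for the probability of treatment $1$, and set

$$\xi_i=\frac{Y_i}2\Big(\frac{D_i}e-\frac{1-D_i}{1-e}\Big),\qquad\hat\theta_x=\frac1n\sum_i\xi_i1\{X_i=x\},\qquad\theta=E[\hat\theta].$$

Up to terms that do not depend on the policy, $W_n=\langle b,\hat\theta\rangle$ and $W=\langle b,\theta\rangle$. Also $E[\xi_i^2|X_i]\le\sigma^2=1/(4e(1-e))$.

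*Step 1: Adding an outside option.* Let $T$ be a finite set, let $\mathcal B\subset[-1,1]^T$ be compact, and fix $b^\circ\in\mathcal B$. Let $\mathcal X=T\cup\{x_0\}$. The class $\mathcal A$ consists of every $b\in\mathcal B$ extended by $b(x_0)=1$, together with the *outside option*, which is $b^\circ$ extended by $b(x_0)=-1$. Define

$$g=|T|^{-1/2}E\Big[\max_{b\in\mathcal B}\langle b,Z\rangle\Big],\qquad Z\sim N(0,I_T).$$

Suppose that EWM without the outside option has maximum regret at most $(r+o(1))\sigma/\sqrt n$, relative to the best policy in that smaller class. We claim that, for every $\eta\in(0,1)$,

$$\liminf_n\frac{\sqrt n}\sigma R_n^{EWM}\ge(1-\eta)g\Big(1-\frac4{\eta^2g^2}\Big),\qquad\limsup_n\frac{\sqrt n}\sigma R_n^*\le\frac r{\sqrt{1-\eta}}+\frac2{\sqrt\eta}. \tag{A.6}$$

For the first inequality, put mass $\gamma$ on $x_0$ and spread the rest uniformly on $T$. On $T$, let the potential outcomes be random signs. At $x_0$, let

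$$Y(1)=-Y(0)=-\frac{\sigma\ell}{2\gamma\sqrt n},\qquad\ell=(1-\eta)g,$$

which satisfies (BO) for large $n$. Every policy other than the outside option has regret $\sigma\ell/\sqrt n$.

The largest empirical advantage over the outside option, multiplied by $\sqrt n/\sigma$, converges in distribution to $\sqrt{1-\gamma}\,G-\ell$, where

$$G=|T|^{-1/2}\max_{b\in\mathcal B}\langle b-b^\circ,Z\rangle.$$

The variable $G$ has mean $g$ and is a 2-Lipschitz function of $Z$. By the Gaussian Poincaré inequality, its variance is at most $4$. Letting $\gamma\to0$ and applying Chebyshev's inequality proves the first part of (A.6).

For the second, select $\hat b\in\mathcal B$ by EWM on the first $\lfloor(1-\eta)n\rfloor$ observations. Use the others to estimate the welfare difference between $\hat b$ and the outside option, and follow the sign of the estimate. The loss from this last choice is at most the absolute estimation error, whose mean is at most $2\sigma/\sqrt{\eta n}$. The total regret is at most this loss plus the regret of $\hat b$ in the smaller class. This proves (A.6).

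It now suffices to find families with $g\to\infty$ along which $g/r$ tends to the asserted constants.

*Step 2: Decision sets.* Take $|T|=m$, $\mathcal B=\{-1,1\}^T$ and $b^\circ\equiv-1$. This is the class (3.1), and $g=\sqrt{2m/\pi}$.

At a point $x$ of mass $p_x$, the regret of EWM is at most $2|\theta_x|\Pr(\theta_x\hat\theta_x\le0)$. Along any sequence of populations, pass to a subsequence on which

$$p_x\to p,\qquad\sqrt n|\theta_x|\to t\in[0,\infty],\qquad n\operatorname{Var}(\hat\theta_x)\to s^2\le\sigma^2p.$$

If $t=0$, the regret multiplied by $\sqrt n$ tends to zero. The same holds by Chebyshev's inequality if $t=\infty$ or $s=0$. Otherwise the central limit theorem bounds its limit by $2t\Phi(-t/s)\le2c_0\sigma\sqrt p$.

Since $\sum_x\sqrt{p_x}\le\sqrt m$, we may take $r=2c_0\sqrt m$. Then $g/r=1/(c_0\sqrt{2\pi})$, which proves (ii).

*Step 3: Fractional policies.* Take $T=\{1,2,3,4\}^L$. For $k=0,\dots,L-1$, fixing the first $k$ coordinates partitions $T$ into $4^k$ *blocks of level $k$*. Let $b^\circ=0$ and

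$$\mathcal B=\Big\{\frac12\sum_{k=0}^{L-1}2^{-k}u_k:\ u_k\in\mathbb R^T,\ \|(u_k)_B\|\le1\text{ for every block }B\text{ of level }k\Big\}.$$

The subscript $B$ denotes restriction to the block. Then $\mathcal B\subset[-1,1]^T$, and

$$\max_{b\in\mathcal B}\langle b,\theta\rangle=\frac12\sum_k2^{-k}\sum_{B\text{ of level }k}\|\theta_B\|.$$

A standard normal vector in dimension $j$ has expected norm at least $\sqrt{j-1}\ge\sqrt j(1-1/j)$. Consequently,

$$g\ge\frac12\sum_{k=0}^{L-1}(1-4^{k-L})\ge\frac{L-1}2.$$

EWM maximizes separately over each ball. Let $p_B$ be the mass of block $B$, and let $\bar p_B$ be the largest mass of a point in it. The error $z=\hat\theta_B-\theta_B$ satisfies $E\|z\|^2\le\sigma^2p_B/n$. For every fixed unit vector $u$, it also satisfies $E\langle z,u\rangle^2\le\sigma^2\bar p_B/n$.

Blocks with $\theta_B=0$ contribute no regret. Applying Lemma A.3 to the others bounds the total regret by

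$$\frac\sigma{2\sqrt n}\sum_k2^{-k}\sum_{B\text{ of level }k}\Big(\varphi^{-5/2}\sqrt{p_B}+2\sqrt{\bar p_B}\Big). \tag{A.7}$$

At each level, $2^{-k}\sum_B\sqrt{p_B}\le1$. To handle the other term, order the point masses as $p_{(1)}\ge p_{(2)}\ge\cdots$. Then

$$\sum_k2^{-k}\sum_B\sqrt{\bar p_B}\le\sum_k2^{-k}\sum_{j\le4^k}\sqrt{p_{(j)}}=\sum_j\beta_j\sqrt{p_{(j)}},\qquad\beta_j=\sum_{k<L:\,4^k\ge j}2^{-k}.$$

If $k$ is the smallest index in the sum defining $\beta_j$, then $\beta_j\le2^{1-k}$. At most $4^k$ values of $j$ have this smallest index. Thus $\sum_j\beta_j^2\le4L$, and the Cauchy–Schwarz inequality bounds the last display by $2\sqrt L$.

By (A.7), we may take $r=(\varphi^{-5/2}L+4\sqrt L)/2$, uniformly over all populations. Hence $\liminf_{L\to\infty}g/r\ge\varphi^{5/2}$, which proves (i). □

### A.6 Proof of Theorem 2.6

Use priors under which $Y(0)=-Y(1)$. Either treatment then reveals both potential outcomes. Any design can therefore be simulated from the independent observations $(X_i,Y_i(1))$, so it suffices to bound the Bayes regret given those observations. With $b$ as in Section A.5, $W(a)=E[b(X)Y(1)]$.

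*Finite samples.* Since $a(D|X)/e(D|X)=1\pm b(X)$,

$$\rho_n=\sup_QE\Big[\sup_b\frac1n\sum_i\varepsilon_ib(X_i)\Big].$$

Fix $x_1,\dots,x_n$, and let $H(u)=\sup_b\sum_ju_jb(x_j)$. Give type $j$ probability $1/n$, covariates $x_j$, and an outcome $Y(1)\in\{-1,1\}$ with mean $\varepsilon_j/2$. Revealing the types and applying Lemma A.2 as in Section A.3 yields

$$2nR_n^{ad}\ge E_\varepsilon[H(\varepsilon)]-n\rho_n/2.$$

Averaging over lists and maximizing over $Q$ gives $R_n^{ad}\ge\rho_n/4$. The first claim follows from $R_n^{EWM}\le2\rho_n$.

*Asymptotics.* Repeat the lower bound of Section A.4 with one mean $m_B=E[Y(1)|X\in B]$ for each set of the partition, and with $N_B=nQ(B)$. This gives (A.5) with

$$H(z)=\sup_b\sum_Bz_B\,Q(B)^{-1/2}\int_Bb\,dQ.$$

As the partition is refined, the covariance tends to $\int bb'\,dQ$. For $e\equiv1/2$, the covariance (2.3) equals $1+\int bb'\,dQ$. The two Gaussian processes differ by a mean-zero variable common to all policies, so their expected maxima coincide.

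Thus $\liminf_n\sqrt n\,R_n^{ad}(\mathcal Q)\ge\varphi^{-5/2}w(\mathcal Q)$. The upper bound in Theorem 2.4 completes the proof. □
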